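# On the Sharp Memory Complexity of Uniformity Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-invariant machine with $S$ states reads an unlimited number of independent samples from a distribution on $[n]$. It must decide, with asymptotic error at most $\delta$, whether the distribution is uniform or $\varepsilon$-far from uniform in total variation. Berg, Ordentlich and Shayevitz placed the least such $S$ between $\Omega(n+1/\varepsilon)$ and $O(n\log n/\varepsilon)$. We show that it equals $(1-\varepsilon)n+o(n)$ whenever $n\varepsilon^2\to\infty$, for both deterministic and randomized machines, and that this formula fails when $n\varepsilon^2\to0$. For randomized machines we also determine the order of the next term in two ranges. It is $\Theta(\sqrt n)$ for $n^{-1/2}\ll\varepsilon\le 1/(2\log_2 n)$. It is bounded for $\varepsilon\ge1/2$, so there the number of states is known up to an additive constant.

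## 1 Introduction

Uniformity testing is a central problem of distribution testing, and its cost in samples is understood very precisely. The order is $\sqrt n/\varepsilon^2$ (Goldreich and Ron, 2000; Paninski, 2008), and recent work has turned to the leading constant (Gupta and Price, 2022). When samples are plentiful and storage is scarce, the relevant cost is the number of memory states. This paper finds the leading constant of that cost and studies the term that follows it.

We use the model of Berg, Ordentlich and Shayevitz (2022). The samples $X_1,X_2,\ldots$ are i.i.d. from a distribution $p$ on $[n]$. Under $\mathcal H_0$, $p$ is the uniform distribution $u$. Under $\mathcal H_1$, it lies in $\Theta=\{q:d_{\mathsf{TV}}(q,u)>\varepsilon\}$, where $0<\varepsilon<1-1/n$.

An $S$-state machine consists of an initial state $s_{\rm init}$, an $S\times S$ stochastic matrix $P_i$ for each symbol $i$, and a set $\mathcal A$ of states that decide $\mathcal H_0$. Its state evolves by
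$$M_0=s_{\rm init},\qquad M_t\sim P_{X_t}(M_{t-1},\cdot).$$
The machine is *deterministic* if all entries of the $P_i$ are 0 or 1. Its asymptotic acceptance probability is
$$\alpha(p)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Pr(M_t\in\mathcal A).$$
Given $0<\delta<1/2$, it is a *tester* if $\alpha(u)\ge1-\delta$ and $\alpha(p)\le\delta$ for all $p\in\Theta$. We write $S^*(n,\varepsilon)$ for the least size of a deterministic tester and $S_{\rm r}^*(n,\varepsilon)\le S^*(n,\varepsilon)$ for the least size of any tester. Throughout,
$$\Lambda=\ln\frac{1-\delta}{\delta}.$$

For constant $\delta$, Berg et al. proved $S^*=O(n\log n/\varepsilon)$ and $S_{\rm r}^*=\Omega(n+1/\varepsilon)$. Their tester runs about $2n$ binary tests, each reliable on its own, and so spends many states per symbol. Our testers spend about one state per symbol examined. A single state yields almost no evidence, but the probability of passing all the states in succession is a product that drops sharply away from the uniform distribution.

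Our results are two upper bounds and a lower bound with the same leading term.

**Theorem 1.** If $n\varepsilon^2>\Lambda$, then
$$S_{\rm r}^*(n,\varepsilon)\le(1-\varepsilon)n+8\sqrt{(1-2\varepsilon)^+\,n\Lambda}+44\Lambda+2 .$$

The leading term does not require randomization.

**Theorem 2.** For all $n$ and $\varepsilon$, with an implied constant depending only on $\delta$,
$$S^*(n,\varepsilon)\le(1-\varepsilon)n+O\!\left(n^{3/4}+\frac{\sqrt n}{\varepsilon}\right).$$

**Theorem 3.** For all $n,\varepsilon,\delta$ we have $S_{\rm r}^*(n,\varepsilon)\ge(1-\varepsilon)n$. Moreover, there is an absolute constant $c>0$ such that, if $\varepsilon\le c$ and $n\varepsilon^2>\Lambda$, then
$$S_{\rm r}^*(n,\varepsilon)\ge(1-\varepsilon)n+c\min\left\{\sqrt{n\Lambda},\ \Lambda\,2^{1/(4\varepsilon)}\right\}-1 .$$

**Corollary 4.** Fix $\delta$ and let $n\to\infty$, with $\varepsilon$ allowed to depend on $n$.

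1. If $n\varepsilon^2\to\infty$, then both $S^*$ and $S_{\rm r}^*$ equal $(1-\varepsilon)n+o(n)$.
2. If $\sqrt{\Lambda/n}<\varepsilon\le1/(2\log_2n)$, then $S_{\rm r}^*=(1-\varepsilon)n+\Theta(\sqrt n)$.
3. If $\varepsilon\ge1/2$, then $S_{\rm r}^*=(1-\varepsilon)n+O(1)$.

The first statement fails when $n\varepsilon^2\to0$, since more than $2n$ states are then needed (Section 5.2). We do not determine the leading constant for $\varepsilon=O(n^{-1/2})$. We also leave open the order of the second term for deterministic machines, and for fixed $\varepsilon<1/2$.

## 2 Related work

Hellman and Cover (1970) found the optimal error of a time-invariant randomized machine for two simple hypotheses. Their machine is a birth-and-death chain whose end states are left only rarely, and we use the same device for Theorem 1. Managoli and Prabhakaran (2026) extended their theory to adversarially chosen distributions from two convex sets. Hellman (1972) showed that, for a fixed testing problem, removing randomization costs a bounded number of bits. This allows a constant factor in the number of states, so Theorem 2 needs its own construction. That construction draws on tests based on runs (Cover, 1969), and on Freivalds's (1981) idea of racing two very unlikely events.

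The closest work is Berg et al. (2022), whose bounds are also the ones reported in the survey of Berg et al. (2024). Their lower bound observes that preserving the stationary distribution imposes only about $S$ linear conditions on $p$. They combine this with a norm inequality to show that about $(1-2\varepsilon)n$ states are necessary. We start from the same conditions and study the vertices of the resulting polytope. Lyu and Huang (2026) apply a related sparsity argument to the whole transition matrix in entropy estimation.

Our second-order lower bound uses two further known ideas, and we prove the forms we need. One writes a point of a polytope as the midpoint of two points on faces of half the dimension (Barba et al., 2014; Dobbins, 2015). The other is Foster's theorem for non-reversible chains (Tetali, 1999), which rests on a trace inequality of Fiedler et al. (1985).

A separate line of work studies the tradeoff between samples and memory, with memory measured in bits up to constant factors (Diakonikolas et al., 2019; Canonne and Yang, 2023; Li and Lyu, 2025).

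## 3 Preliminaries

### 3.1 Notations

We write $x^+=\max\{x,0\}$, $\mathbf 1$ for the all-ones vector, and $e_i$ for a standard basis vector. The *profile* of $p$ is $y=np$, so $u$ has profile $\mathbf 1$. A profile is *positive* if all its coordinates are. We write $\alpha(y)$ for $\alpha(y/n)$, and set
$$\operatorname{odds}(y)=\frac{\alpha(y)}{1-\alpha(y)}\in[0,\infty].$$
Under $p$, the state is a Markov chain with transition matrix $P(p)=\sum_ip_iP_i$.

### 3.2 Distance as a deficit

The *deficit* of a profile $y=np$ is
$$D(y)=\sum_i(1-y_i)^+=n\,d_{\mathsf{TV}}(p,u)=n-\sum_i\min\{y_i,1\}.\tag{1}$$
This identity explains the leading term. To rule out $\Theta$, it suffices to verify that slightly more than $(1-\varepsilon)n$ symbols have nearly their fair share of the mass. Conversely, every distribution supported on fewer than $(1-\varepsilon)n$ symbols belongs to $\Theta$.

## 4 Upper Bound

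We begin with a simple machine. Let $W$ be a channel from $[n]$ to $[m]$ that maps $u$ to the uniform distribution, and put
$$\lambda_j(p)=m\Pr(W(X)=j),\qquad X\sim p .$$
These numbers sum to $m$. Their product is therefore at most 1, and it equals 1 at $u$.

**Lemma 5.** Suppose that $\prod_j\lambda_j(p)\ge e^{-2\Lambda}$ implies $d_{\mathsf{TV}}(p,u)<\varepsilon$. Then $S_{\rm r}^*\le m+1$.

*Proof.* By compactness, there is $K>e^{\Lambda}$ such that $K\prod_j\lambda_j(p)\le e^{-\Lambda}$ whenever $d_{\mathsf{TV}}(p,u)\ge\varepsilon$.

Take states $0,\ldots,m$ and $\mathcal A=\{m\}$. When $W(X_t)=j$, state $j-1$ moves to $j$ with probability $1/2$. On any input, state $j\ge1$ moves to $j-1$ with probability $1/(2m)$. Otherwise the state is unchanged. Finally, multiply the probability of leaving state $0$ by $\kappa\in(0,1)$, and that of leaving state $m$ by $\kappa/K$.

State $0$ is reachable from every state, so the stationary law is unique. By detailed balance it is proportional to
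$$\frac1\kappa,\quad\lambda_1,\quad\lambda_1\lambda_2,\quad\ldots,\quad\lambda_1\cdots\lambda_{m-1},\quad\frac K\kappa\,\lambda_1\cdots\lambda_m .$$
On $\Theta$, the odds of acceptance are at most $K\prod_j\lambda_j\le e^{-\Lambda}$. At $u$ they equal $K/(1+\kappa(m-1))$, which is at least $e^{\Lambda}$ for small $\kappa$. ∎

For the identity channel, Pinsker's inequality gives $\prod_i(np_i)\le\exp(-2n\,d_{\mathsf{TV}}(p,u)^2)$. Hence
$$S_{\rm r}^*\le n+1\qquad\text{whenever }n\varepsilon^2>\Lambda.\tag{2}$$

### 4.1 Proof of Theorem 1

To go below $n$ states, we merge symbols into $m$ classes. A class of mass at least $1/n$ contributes at least 1 to $\sum_i\min\{y_i,1\}$. A class with two or more symbols falls short of this only if it loses more than half its mass, which the product detects easily. Singleton classes have no such margin, and they produce the square-root term. The following lemma, proved in Appendix A, makes this precise.

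**Lemma 6.** For every $1\le m\le n$ there is a channel $W$ from $[n]$ to $[m]$, mapping $u$ to the uniform distribution, such that $\prod_j\lambda_j(p)\ge e^{-2\Lambda}$ implies
$$\sum_i\min\{np_i,1\}\ge m-4\sqrt{(2m-n)^+\Lambda}-6\Lambda .$$

Let $t_0=8\sqrt{(1-2\varepsilon)^+n\Lambda}+44\Lambda$, and choose the integer $m=(1-\varepsilon)n+t$ with $t_0<t\le t_0+1$. If $m>n$, the theorem follows from (2). Otherwise, since $(2m-n)^+\le(1-2\varepsilon)^+n+2t$ and $4\sqrt{2t\Lambda}\le t/2+16\Lambda$,
$$4\sqrt{(2m-n)^+\Lambda}+6\Lambda\le\frac{t_0+t}{2}<t .$$
By (1), the channel of Lemma 6 satisfies the hypothesis of Lemma 5. Thus $S_{\rm r}^*\le m+1\le(1-\varepsilon)n+t_0+2$. ∎

### 4.2 Proof of Theorem 2

A *trial* is a deterministic machine with two exits, success and failure, which exits almost surely under $u$. Under other distributions it may run forever. Its *size* is its number of states, not counting the exits, and $\sigma(p)$ denotes its probability of success. If we run trials in sequence and stop at the first failure, their sizes add and their success probabilities multiply.

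**Lemma 7.** Suppose a trial of size $s$ has $\sigma(u)>0$ and $\sigma(p)\le\delta^2\sigma(u)/2$ for all $p\in\Theta$. Then
$$S^*\le s+2\log_2\frac1{\delta\sigma(u)}+5 .$$

*Proof.* Choose the integer $T$ with $\delta\sigma(u)/2<2^{1-T}\le\delta\sigma(u)$. Define a reference trial that ignores all symbols except 1 and 2, and succeeds if the next $T$ such symbols are equal. Its size is $2T-1$. Since $\theta^T+(1-\theta)^T\ge2^{1-T}$ on $[0,1]$, it takes the failure exit with probability at most $1-2^{1-T}$ under every $p$. Equality holds under $u$.

Alternate the two trials until one succeeds. Success of the given trial leads to an absorbing state, which is the only state in $\mathcal A$. Success of the reference trial leads to a second absorbing state. By summing a geometric series, the error under $u$ is at most $2^{1-T}/\sigma(u)\le\delta$. Likewise, the error under $p\in\Theta$ is at most $\sigma(p)/2^{1-T}\le\delta$. The machine has $s+2T+1$ states. ∎

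To retain the leading constant, we need $\log(1/\sigma(u))=o(n)$. Almost every state of the trial must therefore be passed with probability close to 1.

**The trial.** It has integer parameters $b,\ell\ge1$ and $0\le M\le n/b$. Cover $[n]$ by $N=\lceil n/b\rceil$ blocks $B_1,\ldots,B_N$ of exactly $b$ symbols each. The first $\lfloor n/b\rfloor$ blocks are disjoint. If $b$ does not divide $n$, the last block overlaps only its predecessor.

We use the existence of expanders (Hoory et al., 2006) in the following form. There is an absolute constant $C_1$ such that, for every $N\ge2$, some graph $([N],E)$ with $|E|\le C_1N$ satisfies
$$\sum_j(x_j-\bar x)^2\le C_1\sum_{jk\in E}(x_j-x_k)^2\qquad\text{for all }x\in\mathbb R^N,\tag{3}$$
where $\bar x$ is the mean of $x$. We will take $b>1$ only when $N$ is large. In that case we label the vertices so that the two overlapping blocks are not adjacent.

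Write $q_j=p(B_j)$ and $x_j=\ln q_j$. The trial has two stages.

*Between blocks.* For each edge $jk$, run a walk on $\{-\ell,\ldots,\ell\}$ from 0. It steps up on symbols of $B_j$, steps down on symbols of $B_k$, and ignores other symbols. It succeeds at $\ell$ and fails at $-\ell$. Then repeat with $j$ and $k$ exchanged. The two walks use fewer than $4\ell$ states, and both succeed with probability
$$\frac{q_j^\ell q_k^\ell}{(q_j^\ell+q_k^\ell)^2}=\frac1{4\cosh^2(\ell(x_j-x_k)/2)}.\tag{4}$$
If some block has mass zero, this stage never succeeds.

*Within blocks.* For each $j\le M$ and $i\in B_j$, use one state that waits for a symbol of $B_j$ and succeeds unless that symbol is $i$. Put $c_i=p_i/q_j$. The second derivative of $\ln(1-c)$ is at most $-1$, and $\sum_{i\in B_j}c_i=1$. So block $j$ is passed with probability
$$\prod_{i\in B_j}(1-c_i)\le\Big(1-\frac1b\Big)^b\exp\Big(-\frac12\sum_{i\in B_j}\Big(c_i-\frac1b\Big)^2\Big).\tag{5}$$
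We use this stage only for $b\ge2$, where $(1-1/b)^b\ge1/4$.

The trial has size $Mb+O(N\ell)$, and $\sigma(u)\ge4^{-|E|-M}=e^{-O(N)}$. If it satisfies the hypothesis of Lemma 7, then
$$S^*\le Mb+O(N\ell).\tag{6}$$

**Analysis.** Suppose $\sigma(p)>\delta^2\sigma(u)/2$. We must choose the parameters so that this forces $p\notin\Theta$.

Every factor in (4) and (5) is maximized at $u$. Hence each stage separately retains at least a fraction $\delta^2/2$ of its success probability under $u$.

For the first stage, $\cosh^2v\ge1+v^2$ gives $\sum_{jk\in E}(x_j-x_k)^2\le8/(\delta\ell)^2$. By (3), $\|x-\bar x\mathbf 1\|_2=O(1/\ell)$. In particular, each $|x_j-\bar x|$ is bounded, so
$$\sum_j|q_j-e^{\bar x}|=O\big(e^{\bar x}\sqrt N/\ell\big).$$
The mean $\bar q$ of the $q_j$ lies in $[1/N,2/N]$, and $e^{\bar x}\le\bar q$. Therefore
$$\sum_j\Big(\frac1N-q_j\Big)^+\le\sum_j|q_j-\bar q|\le2\sum_j|q_j-e^{\bar x}|=O\Big(\frac1{\ell\sqrt N}\Big).\tag{7}$$

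For the second stage, (5) and the Cauchy–Schwarz inequality give $\sum_i|c_i-1/b|=O(\sqrt n)$, where $i$ ranges over the first $M$ blocks. For $i\in B_j$ we have $np_i=(nq_j/b)(bc_i)$, and so
$$\min\{np_i,1\}\ge1-(1-nq_j/b)^+-(1-bc_i)^+ .$$
Sum this over the first $M$ blocks. By (7) and $Nb-n<b$,
$$\sum_i\min\{np_i,1\}\ge Mb-b-O(n/\sqrt N)-O(b\sqrt n)\ge Mb-C_2b\sqrt n,\tag{8}$$
where $C_2$ depends only on $\delta$.

**Parameters.** Set
$$b=\Big\lfloor\min\Big\{n^{1/4},\frac{\varepsilon\sqrt n}{C_2+1}\Big\}\Big\rfloor .$$
Suppose first that $b\ge2$ and that $n$ exceeds a suitable absolute constant. Take $\ell=1$ and $M=\lceil(1-\varepsilon)n/b+C_2\sqrt n\rceil$. Then
$$Mb\le(1-\varepsilon)n+(C_2+1)b\sqrt n\le n,$$
so $M$ is admissible. By (8) and (1), $p\notin\Theta$. Now (6) gives
$$S^*\le(1-\varepsilon)n+O(b\sqrt n+n/b)=(1-\varepsilon)n+O(n^{3/4}+\sqrt n/\varepsilon).$$

In the remaining cases either $n$ or $\varepsilon\sqrt n$ is bounded, so $n=O(\sqrt n/\varepsilon)$. Take instead $b=1$, $M=0$ and $\ell=\lceil C/(\varepsilon\sqrt n)\rceil$. For a large enough $C$, (7) gives $p\notin\Theta$, and (6) gives $S^*=O(n\ell)=O(\sqrt n/\varepsilon)$. ∎

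## 5 Lower Bound

This section proves Theorem 3. We first find a polytope of distributions that the tester cannot reject. Any of its vertices yields the bound $(1-\varepsilon)n$. For the second-order term, we select a vertex at which many symbols still have probability close to $1/n$, and then perturb those symbols.

Throughout, we discard the states that are unreachable under $u$. All positive profiles induce the same transition graph, and hence the same transient states and recurrent classes.

### 5.1 Proof of the $(1-\varepsilon)n$ bound

**Lemma 8.** For every machine with $S<n$ states, there is a subspace $V\subset\mathbf 1^\perp$ of dimension $n-S$ such that $\alpha(y)=\alpha(\mathbf 1)$ for all positive $y\in\mathbf 1+V$.

*Proof.* It suffices to give at most $S$ linear equations in $p\in\mathbb R^n$ that hold at $u$, imply $\sum_ip_i=1$, and fix the limiting state distribution when $p$ is positive.

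If $P(u)$ is irreducible with stationary law $\pi$, the equations $\pi P(p)=\pi$ have these properties.

Otherwise $s_{\rm init}$ belongs to the set $\mathcal T$ of transient states. Let $\nu(s)$ be the expected number of visits to $s\in\mathcal T$ under $u$, and put $\nu=0$ elsewhere. Let $\pi^{\mathcal R}$ be the stationary law under $u$ of a recurrent class $\mathcal R$. Impose
$$\begin{aligned}
(\nu P(p))(s)&=\nu(s)-1\{s=s_{\rm init}\}&&\text{for }s\in\mathcal T,\\
(\nu P(p))(\mathcal R)&=(\nu P(u))(\mathcal R)&&\text{for each }\mathcal R,\\
(\pi^{\mathcal R}P(p))(s)&=\pi^{\mathcal R}(s)&&\text{for each }\mathcal R\text{ and all but one }s\in\mathcal R .
\end{aligned}$$
There is one equation per state, and $u$ satisfies them all. Adding the first two groups gives $\nu(\mathcal T)\sum_ip_i=\nu(\mathcal T)$.

Let $p$ be a positive solution. The restriction of $I-P(p)$ to $\mathcal T$ is invertible, so the first group says that $\nu$ is also the vector of expected visits under $p$. The second group then fixes the absorption probabilities. The third fixes the stationary law of each class; the omitted equation follows because the class is closed. ∎

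Consider a tester with $d=n-S\ge1$, and define the polytope
$$Q=\{y\in\mathbf 1+V:y\ge0\}.$$
Every positive $y\in Q$ is accepted with probability at least $1-\delta>\delta$, so $y/n\notin\Theta$. Such points are dense in $Q$, and therefore
$$D(y)\le\varepsilon n\qquad\text{for all }y\in Q.\tag{9}$$
A vertex of $Q$ has at least $d$ zero coordinates, each contributing 1 to the deficit. Hence $d\le\varepsilon n$, that is, $S\ge(1-\varepsilon)n$. ∎

### 5.2 Proof of the second-order bound

At an arbitrary vertex, every nonzero coordinate might be well above 1. Small perturbations would then leave the deficit unchanged. The next lemma provides a better vertex.

**Lemma 9.** For every integer $k\ge0$, there are a set $J\subset[n]$ with $|J|\ge n-2kd$ and a vertex $y$ of $Q$ such that $\sum_{i\in J}(y_i-1)\le0$ and $y$ has at least $d-\lceil d/2^k\rceil$ zeros outside $J$.

*Proof.* We first describe a splitting step. Let $y\in Q$ vanish on a set $Z$ of $d-r$ *marked* coordinates, where $r\ge1$. Choose an $r$-dimensional subspace $V'\subset V$ whose vectors vanish on $Z$. Consider the centrally symmetric polytope
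$$\{v\in V':|v_i|\le y_i\text{ for all }i\notin Z\}.$$
Let $\Sigma$ be the union of its vertices and edges. This set is connected and symmetric.

At each $v\in\Sigma$, at least $r-1$ indices $i\notin Z$ satisfy $|v_i|=y_i$. Thus $y+v$ or $y-v$ has at least $\lfloor r/2\rfloor$ zeros outside $Z$. Let $F$ be the set of $v\in\Sigma$ for which $y+v$ does. The closed sets $F$ and $-F$ cover $\Sigma$ and are both nonempty, so they intersect.

It follows that $y$ is the midpoint of two points of $Q$, each vanishing on $Z$ and on $\lfloor r/2\rfloor$ further coordinates. Mark these further coordinates at the respective points. Each point then has $d-\lceil r/2\rceil$ marks.

Start from $\mathbf 1$ with no marks, and repeat the step to form a binary tree of depth $k$. A node at depth $j$ has $d-r_j$ marks, where $r_j=\lceil d/2^j\rceil$. The number of new marks made in passing to depth $j+1$ is
$$2^{j+1}\lfloor r_j/2\rfloor\le2^{j+1}(r_j-1)\le2d .$$
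Let $J$ be the set of coordinates marked nowhere in the tree. Then $|J|\ge n-2kd$.

The leaves average to $\mathbf 1$, so some leaf satisfies $\sum_{i\in J}(y_i-1)\le0$. Minimize this sum over the face of $Q$ on which the marked coordinates of that leaf vanish. The minimum is attained at a vertex, which has the required properties. ∎

We also need to move mass between two symbols at a cost quadratic in the amount moved. Put $C_0=2\cdot400^2$. The next lemma is proved in Section 5.3.

**Lemma 10.** Consider a machine with $S\le2n$ states and a positive profile $y$. Suppose $y_i\ge1/2$ on a set $I$ with $|I|\ge\max\{2,n/8\}$. For every $0<\eta\le1/400$, there are distinct $i,j\in I$ such that
$$\operatorname{odds}(y-\eta e_i+\eta e_j)\ge e^{-C_0\eta^2}\operatorname{odds}(y).$$

**Lemma 11.** Consider a tester with $S\le2n$ states and a positive profile $y$ with $\alpha(y)\ge1-\delta$. Let $\sqrt{\Lambda/n}\le\eta\le1/400$, and suppose $|y_i-1|\le\eta/2$ on a set $I$ with $|I|\ge n/4$. Then
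$$\sum_{i\notin I}(1-y_i)^++\frac{\Lambda}{2C_0\eta}-1\le\varepsilon n .$$

*Proof.* Apply Lemma 10 a total of $K=\lfloor\Lambda/(C_0\eta^2)\rfloor$ times, each time to the coordinates of $I$ not yet altered. Enough coordinates remain because $K\le n/16$.

The odds start at $e^\Lambda$ or more and fall by a factor of at most $e^\Lambda$. The final profile is thus accepted with probability at least $1/2$, so its deficit is at most $\varepsilon n$. It agrees with $y$ outside $I$, and $K$ of its coordinates in $I$ are at most $1-\eta/2$. ∎

Taking $y=\mathbf 1$ and $\eta=\sqrt{\Lambda/n}$ shows that, for fixed $\delta$ and large $n$, a tester with at most $2n$ states requires $\varepsilon=\Omega(n^{-1/2})$. This justifies the remark after Corollary 4.

*Proof of Theorem 3, second part.* Write $S=(1-\varepsilon)n+t$, where $t\ge0$ by Section 5.1. The claim is immediate if $t>\sqrt{n\Lambda}$ or $n\Lambda<1$, so assume that neither holds. Since $\varepsilon n>\sqrt{n\Lambda}$, the integer $d=n-S=\varepsilon n-t$ satisfies $1\le d\le\varepsilon n$. Set
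$$k=\Big\lfloor\frac1{4\varepsilon}\Big\rfloor,\qquad\eta=16\Big(\sqrt{\frac\Lambda n}+\frac{\varepsilon}{2^k}+\frac1n\Big).$$
Then $\eta\le48\varepsilon$, which is at most $1/400$ if $c$ is small enough.

Take $J$ and $y$ from Lemma 9, so that $|J|\ge n/2$. By (9) and the count of zeros outside $J$,
$$\sum_{i\in J}(1-y_i)^+\le t+\lceil d/2^k\rceil\le\frac{\eta n}{16}.$$
Since $\sum_{i\in J}(y_i-1)\le0$, this gives $\sum_{i\in J}|y_i-1|\le\eta n/8$. Hence the set $I=\{i\in J:|y_i-1|\le\eta/2\}$ has at least $n/4$ elements. The vertex $y$ has at least $d$ zeros, and none of them lies in $I$.

For $0<\kappa<1$, the profile $(1-\kappa)y+\kappa\mathbf 1$ is positive and belongs to $Q$. By Lemma 8, it satisfies the hypotheses of Lemma 11, so
$$(1-\kappa)d+\frac{\Lambda}{2C_0\eta}-1\le\varepsilon n=d+t .$$
Letting $\kappa\to0$ gives
$$t\ge\frac{\Lambda}{2C_0\eta}-1\ge\frac1{96C_0}\min\Big\{\sqrt{n\Lambda},\ \frac{\Lambda2^k}{\varepsilon},\ n\Lambda\Big\}-1 .$$
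The theorem follows because $n\Lambda\ge\sqrt{n\Lambda}$ and $2^k/\varepsilon\ge2^{1/(4\varepsilon)}$. ∎

### 5.3 Proof of Lemma 10

**Ergodic machines.** Let $p=y/n$, and suppose $P(p)$ is irreducible with stationary law $\pi$. We may assume that $\mathcal A$ and its complement are nonempty, since otherwise $\alpha$ is constant.

An *edge* $\gamma=(s,i,t)$ has tail $s_\gamma=s$, label $i$, head $t_\gamma=t$ and weight $w_\gamma=\pi_sp_iP_i(s,t)$. The matrix $\mathcal L=\operatorname{diag}(\pi)(I-P(p))$ has zero row and column sums. Fix a state $a$, and let $L$ be $\mathcal L$ with row and column $a$ deleted. By irreducibility, $L$ is invertible. Let $G$ be $L^{-1}$, padded with zeros in row and column $a$. For every state $r$,
$$\mathcal L\,G(\cdot,r)=e_r-e_a,\qquad G(r,\cdot)\,\mathcal L=(e_r-e_a)^{\mathsf T}.\tag{10}$$
Define
$$\varphi_\gamma(r)=G(t_\gamma,r)-G(s_\gamma,r),\qquad\rho_i=\sum_{\gamma\text{ with label }i}w_\gamma\max_r|\varphi_\gamma(r)| .$$
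The number $\rho_i$ controls the sensitivity of the chain to symbol $i$. Appendix B proves the following bound on the total sensitivity.

**Lemma 12.** $\sum_i\rho_i\le2(S-1)$.

Choose $i,j\in I$ with the two smallest values of $\rho$. Then $\rho_i+\rho_j\le8n/|I|\le64$.

For real $|x|\le1/400$, let $y^x=y+x(e_j-e_i)$. Passing from $y$ to $y^x$ multiplies the transition probability of edge $\gamma$ by $1+x\zeta_\gamma$. Here $|\zeta_\gamma|\le2$, and $\zeta_\gamma=0$ unless the label is $i$ or $j$.

Let $f$ be the ratio of the new stationary law to $\pi$, rescaled so that $f(a)=1$. Stationarity says that, for every function $h$ on the states,
$$\sum_\gamma w_\gamma(1+x\zeta_\gamma)f(s_\gamma)\big(h(t_\gamma)-h(s_\gamma)\big)=0 .$$
Taking $h=G(\cdot,r)$ and using (10), we obtain
$$f(r)=1+x\sum_\gamma w_\gamma\zeta_\gamma\varphi_\gamma(r)f(s_\gamma).$$
Thus $f=\mathbf 1+x\Gamma f$, where $\Gamma$ does not depend on $x$ and has absolute row sums at most $2(\rho_i+\rho_j)\le128$.

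Consequently $f=(I-x\Gamma)^{-1}\mathbf 1$ extends analytically to the complex disc $|x|\le1/400$, and $\|f-\mathbf 1\|_\infty\le1/2$ there. The function
$$\Psi(x)=\ln\sum_{s\in\mathcal A}\frac{\pi_s}{\pi(\mathcal A)}f(s)-\ln\sum_{s\notin\mathcal A}\frac{\pi_s}{1-\pi(\mathcal A)}f(s)$$
is therefore analytic on the disc, with $|\Psi|\le2\ln2<2$ and $\Psi(0)=0$. For real $x$ it equals $\ln(\operatorname{odds}(y^x)/\operatorname{odds}(y))$.

The even part of $\Psi$ has a double zero at 0. Applying the maximum principle to the even part divided by $x^2$ gives
$$\Big|\frac{\Psi(\eta)+\Psi(-\eta)}2\Big|\le C_0\eta^2 .$$
So one of $\Psi(\eta)$ and $\Psi(-\eta)$ is at least $-C_0\eta^2$. Exchanging $i$ and $j$ if necessary proves the claim.

**Non-ergodic machines.** Modify the machine so that, at each step, it returns to $s_{\rm init}$ with probability $\kappa$. The modified machine has the same states and is irreducible under every positive $p$. Its stationary law is
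$$\kappa\sum_{t\ge0}(1-\kappa)^tP(p)^t(s_{\rm init},\cdot).$$
As $\kappa\to0$, this converges to the time-averaged limiting law of the original machine.

Apply the ergodic case for each $\kappa$, and let $\kappa\to0$ along a sequence on which the ordered pair $(i,j)$ is constant. The inequality passes to the limit in $[0,\infty]$. ∎

## References

- L. Barba et al. Weight balancing on boundaries and skeletons. *SoCG*, 2014.
- T. Berg, O. Ordentlich and O. Shayevitz. On the memory complexity of uniformity testing. *COLT*, 2022.
- T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225, 2024.
- C. Canonne and J. Q. Yang. Simpler distribution testing with little memory. arXiv:2311.01145, 2023.
- T. Cover. Hypothesis testing with finite statistics. *Ann. Math. Statist.*, 1969.
- I. Diakonikolas, T. Gouleakis, D. Kane and S. Rao. Communication and memory efficient testing of discrete distributions. *COLT*, 2019.
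- M. Dobbins. A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces. *Invent. Math.*, 2015.
- M. Fiedler, C. Johnson, T. Markham and M. Neumann. A trace inequality for M-matrices and the symmetrizability of a real matrix by a positive diagonal matrix. *Linear Algebra Appl.*, 1985.
- R. Freivalds. Probabilistic two-way machines. *MFCS*, 1981.
- O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. *ECCC*, 2000.
- S. Gupta and E. Price. Sharp constants in uniformity testing via the Huber statistic. *COLT*, 2022.
- M. Hellman. The effects of randomization on finite-memory decision schemes. *IEEE Trans. Inform. Theory*, 1972.
- M. Hellman and T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.
- S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 2006.
- Q. Li and X. Lyu. Multi-pass streaming lower bounds for uniformity testing. arXiv:2511.03960, 2025.
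- Z. Lyu and Z. Huang. Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352, 2026.
- M. Managoli and V. Prabhakaran. Memory constrained adversarial hypothesis testing. arXiv:2605.12063, 2026.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 2008.
- P. Tetali. Design of on-line algorithms using hitting times. *SIAM J. Comput.*, 1999.

## Appendix A. Proof of Lemma 6

Let $g=\lfloor n/m\rfloor$ and $m_0=(g+1)m-n$, so that $1\le m_0\le m$. Partition $[n]$ into $m_0$ *small* classes of size $g$ and $m-m_0=n-gm$ *large* classes of size $g+1$.

The channel sends a symbol of a small class to its own class. It sends a symbol of a large class to its own class with probability $n/((g+1)m)$, and otherwise to a uniformly random small class.

Let $Y_j$ be $n$ times the mass of class $j$ under $p$. Then
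$$\lambda_j=\frac{Y_j}{g+1}\quad(j\text{ large}),\qquad\lambda_j=\frac mnY_j+\frac1n\sum_{k\text{ large}}\lambda_k\quad(j\text{ small}).$$
All these numbers equal 1 under $u$, as required.

Since $\sum_j\lambda_j=m$, the second identity can be rewritten as
$$1+Y_j=(g+1)\tilde\lambda_j,\qquad\text{where }\ \tilde\lambda_j=\frac{n\lambda_j+\sum_{k\text{ small}}\lambda_k}{n+m_0}.$$
On the small classes, $\tilde\lambda$ is the image of $\lambda$ under a doubly stochastic matrix. Convexity therefore gives
$$\sum_j(1-Y_j)^+\le\sum_{j\text{ small}}\big(2-(g+1)\lambda_j\big)^++\sum_{j\text{ large}}\big(1-(g+1)\lambda_j\big)^+.\tag{11}$$

Let $\chi(z)=z-1-\ln z\ge0$. The hypothesis says that $\sum_j\chi(\lambda_j)\le2\Lambda$. We use the inequalities
$$(2-3z)^+\le3\chi(z),\qquad\big((1-z)^+\big)^2\le2\chi(z).$$
The first holds because $6z-5-3\ln z$ has minimum $3\ln2-2>0$. The second holds because $\chi(1)=\chi'(1)=0$ and $\chi''\ge1$ on $(0,1]$.

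Each large-class term in (11) is at most $(2-3\lambda_j)^+$. The same is true of each small-class term when $g\ge2$. Together these terms contribute at most $6\Lambda$.

When $g=1$ we have $m_0=2m-n$. By the Cauchy–Schwarz inequality, the small classes then contribute
$$2\sum_{j\text{ small}}(1-\lambda_j)^+\le4\sqrt{(2m-n)\Lambda}.$$

Finally,
$$\sum_i\min\{np_i,1\}\ge\sum_j\min\{Y_j,1\}=m-\sum_j(1-Y_j)^+,$$
and the lemma follows. ∎

## Appendix B. Proof of Lemma 12

Fix an edge $\gamma$ with tail $s$ and head $t$, and put $b_\gamma=e_t-e_s$. By (10), for every state $r$,
$$\sum_v\pi_vP(p)(v,r)\big(\varphi_\gamma(r)-\varphi_\gamma(v)\big)=b_\gamma(r).$$
Suppose $r\ne t$ maximizes $\varphi_\gamma$. The right side is then at most 0, so every state with a transition into $r$ is also a maximizer. By irreducibility, $t$ is a maximizer. The same argument shows that $s$ is a minimizer. Since $\varphi_\gamma(a)=0$,
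$$\max_r|\varphi_\gamma(r)|\le\varphi_\gamma(t)-\varphi_\gamma(s)=b_\gamma^{\mathsf T}Gb_\gamma .$$

Stationarity gives $\sum_\gamma w_\gamma b_\gamma b_\gamma^{\mathsf T}=\mathcal L+\mathcal L^{\mathsf T}$. Hence
$$\sum_i\rho_i\le\operatorname{tr}\big(L^{-1}(L+L^{\mathsf T})\big)=S-1+\operatorname{tr}(L^{-1}L^{\mathsf T}).$$

The matrix $L+L^{\mathsf T}$ is the Laplacian of a connected weighted graph with one row and column deleted, so it is positive definite. In particular, $v^*Lv\ne0$ for every nonzero complex vector $v$. If $L^{\mathsf T}v=\mu Lv$ with $v\ne0$, then $\overline{v^*Lv}=\mu\,v^*Lv$, and so $|\mu|=1$.

All $S-1$ eigenvalues of $L^{-1}L^{\mathsf T}$ therefore lie on the unit circle, and its trace is at most $S-1$. ∎
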